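# A short proof of the consistency of M-estimators based on transformations for generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong consistency theorem of Valdora and Yohai (2014) for weighted M-estimators based on transformations. The proof combines the ordinary strong law of large numbers with an induction on the number of covariates, and uses no empirical process theory. It requires a subset of the original hypotheses: a continuous model and transformation, a continuous bounded loss, a uniquely defined and strictly increasing centering function, continuous bounded weights with convergent parameters, and covariates that are not confined to a hyperplane where the limiting weight is positive. The quantitative bound on the probability of hyperplanes in the original theorem is not needed.

*Keywords:* M-estimators; Transformations; Strong consistency; Uniform law of large numbers

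## 1. Introduction

Maximum likelihood fits of generalized linear models (GLMs) can be ruined by a few atypical observations. Robust alternatives include those of Künsch et al. (1989), Cantoni and Ronchetti (2001) and Bergesio and Yohai (2011). Valdora and Yohai (2014), hereafter VY, proposed applying a bounded loss to a variance stabilized response, with optional weights on the covariates. The resulting estimators are called MT-estimators, or WMT-estimators when weights are used.

The basic result about these estimators is their strong consistency, Theorem 1 of VY. Its difficulty is that the parameter ranges over all of $\mathbb R^p$ while the loss is bounded and not convex. VY first confine the estimator to a compact set. For this they show that a certain gap $\tau$ at infinity is positive, and they assume that every hyperplane through the origin has probability less than $\tau$. Bianco et al. (2019) treated penalized logistic regression through a bound on the Vapnik–Chervonenkis dimension, assuming that such hyperplanes have probability zero. Valdora and Agostinelli (2025) followed that approach for penalized MT-estimators without weights. They take their uniform law from empirical process theory, quote the positivity of $\tau$ from VY, and keep the hyperplane condition. Valdora and Yohai (2026) obtain the consistency of a related family from the general theorem in VY, under the same condition.

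In this paper we prove Theorem 1 of VY, estimated weights included, from two observations. First, when $\beta$ goes to infinity in a direction $a$, the loss converges except possibly on the hyperplane $a'x=0$. On that hyperplane we have the same problem with one covariate less, so a uniform law over $\mathbb R^p$ follows by induction. Second, the excess risk is nonnegative conditionally on $x$. If it tends to zero along a sequence of parameters, then along a subsequence the linear predictors converge at almost every $x$ of positive weight, and this forces the parameters to converge. Neither observation involves the probability of a hyperplane being small.

In Section 2 we define the estimators. In Section 3 we state the theorem and relate its assumptions to the original ones. In Section 4 we compare the proof with earlier ones and identify what it borrows. Section 5 concludes, and the proofs are in Appendix A.

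## 2. M-estimators based on transformations

Let $\{F_\lambda:\lambda\in\Lambda\}$ be a family of distributions on $\mathbb R$, indexed by an open interval $\Lambda$. Let $g$ be a continuous, strictly increasing map of $\mathbb R$ onto $\Lambda$. We observe i.i.d. copies $(y_i,x_i)$ of a vector $(y,x)\in\mathbb R\times\mathbb R^p$ such that

$$
y\mid x\sim F_{g(\beta_0'x)}. \tag{1}
$$

Given a transformation $t$ and a loss $\rho$, put

$$
D(\lambda,u)=E_\lambda\,\rho(t(y)-u),\qquad m(\lambda)=\arg\min_{u\in\mathbb R}D(\lambda,u),\qquad h=m\circ g,
$$

where $E_\lambda$ is the expectation under $F_\lambda$. For $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, define the weight

$$
w(x,\theta)=\omega\big(\{(x-\mu)'\Sigma^{-1}(x-\mu)\}^{1/2}\big).
$$

Let $\hat\theta_n=(\hat\mu_n,\hat\Sigma_n)$ be estimators of location and scatter. A WMT-estimator is a minimizer over $\mathbb R^p$ of

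$$
L_n(\beta)=\frac1n\sum_{i=1}^n w(x_i,\hat\theta_n)\,\rho\big(t(y_i)-h(\beta'x_i)\big). \tag{2}
$$

The MT-estimator is the case $\omega\equiv1$.

## 3. Consistency

We work under the following assumptions.

- **H1** For each $\lambda$ the minimizer $m(\lambda)$ exists and is unique, and $m$ is strictly increasing.
- **H2** The map $\lambda\mapsto F_\lambda$ is weakly continuous, and $t$ is continuous on an interval that carries every $F_\lambda$.
- **H3** $\rho:\mathbb R\to[0,1]$ is continuous, and $\rho(u)\to1$ as $|u|\to\infty$.
- **H4** $\hat\theta_n\to\theta_0=(\mu_0,\Sigma_0)$ a.s., with $\Sigma_0$ positive definite.
- **H5** $\omega:[0,\infty)\to[0,1]$ is continuous.
- **H6** With $w_0(x)=w(x,\theta_0)$, we have $P(a'x\ne0,\ w_0(x)>0)>0$ for every $a\neq0$.

Set $\rho(\pm\infty)=1$, and let $h(\pm\infty)$ be the limits of the monotone function $h$, which may be infinite. Define

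$$
L(\beta)=E\big[w_0(x)\,\rho(t(y)-h(\beta'x))\big]
$$

and

$$
\tau=\inf_{\|a\|=1}\ \lim_{\gamma\to\infty}L(\gamma a)-L(\beta_0). \tag{3}
$$

As $\gamma\to\infty$, $h(\gamma a'x)$ tends to $h(-\infty)$, $h(0)$ or $h(+\infty)$ according to the sign of $a'x$. By dominated convergence the limit in (3) exists, and $\tau$ is the constant in equation (12) of VY.

**Theorem 1.** *Assume (1) and H1–H6. Then:*

*(i) $\tau>0$.*

*(ii) With probability one, $L_n$ attains its minimum for all large $n$, and every sequence of minimizers converges to $\beta_0$. More generally, with probability one, every sequence $\hat\beta_n$ such that $\limsup_n\{L_n(\hat\beta_n)-L_n(\beta_0)\}\le0$ converges to $\beta_0$.*

**Remark 1.** Theorem 1 contains Theorem 1 of VY. In their labels, H1 is A2; H2 follows from A3 and A5; H3 follows from B1–B3 and B5; and H4, H5 and H6 follow from B7, B8 and B9, respectively. We do not use their A1, A4, B4 or B6. Nor do we use their additional hypothesis in part (ii),

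$$
P(a'x=0)<\tau\quad\text{for every unit vector }a. \tag{4}
$$

**Remark 2.** Condition (4) is a real restriction. Consider the MT-estimator with $\beta_0=0$. Then $L(\gamma a)-L(0)\le P(a'x\neq0)$, so (4) forces $P(a'x=0)<1/2$ for every unit vector $a$. This fails whenever the model has an intercept and a binary covariate. By contrast, H6 for the MT-estimator only says that no $a\ne0$ satisfies $a'x=0$ a.s., which is necessary for $\beta_0$ to be identifiable.

**Remark 3.** The proof of asymptotic normality in VY invokes consistency, although (4) is not among the hypotheses of their Theorem 2. Theorem 1 above justifies that step. We do not revisit the rest of that proof or the breakdown point bound.

## 4. Relation to earlier proofs

The outline, a uniform law together with a well separated minimum, is standard (van der Vaart, 1998, Theorem 5.7). It is also the outline of Bianco et al. (2019) and Valdora and Agostinelli (2025). The simplification lies in the proofs of its two parts.

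*The uniform law.* Local envelopes and a finite cover go back to Wald (1949), and compactifying the parameter space is a classical device (Kiefer and Wolfowitz, 1956). The sphere of directions at infinity appears in Lemma 1 of VY, who discard the observations on or near the exceptional hyperplane and compensate with (4). We handle that hyperplane by induction instead. Giving separate treatment to the mass on lower dimensional flats is in the spirit of the classical Glivenko–Cantelli theory for half-spaces (Ranga Rao, 1962). For the usual $\rho$-functions the uniform law also follows from Vapnik–Chervonenkis theory, so what we contribute here is the direct proof. It needs neither a combinatorial dimension bound nor the empirical process theorem applied by Valdora and Agostinelli (2025), namely Corollary 3.12 of van de Geer (2000).

*The separation.* Conditional Fisher consistency is taken from VY. They use it once for finite parameters and again, with several truncations, to prove $\tau>0$. Lemma 2 below treats bounded and unbounded sequences of parameters in one argument, and $\tau>0$ is an immediate consequence.

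*The auxiliary facts.* Lemma 1 below is the finite-limit case of the argument for Lemma 3 of VY. Monotonicity of $m$ excludes the other case, so their Lemma 2 is unnecessary. Dominated convergence replaces their Lemma 4 on uniform convergence of the weights.

## 5. Conclusions

Under H1–H6, the strong consistency of WMT-estimators follows from the strong law of large numbers, elementary convergence theorems for integrals, and compactness. The argument recovers both assertions of the consistency theorem of VY. It also covers designs with discrete covariates that violate their bound on the probability of hyperplanes.

## Appendix A

We write $E_n$ for the sample mean, $I_N$ for the indicator of a set $N$, and $\overline{\mathbb R}=[-\infty,\infty]$. The suprema and infima of random functions below are measurable: the functions are continuous in the parameter, which can therefore be restricted to a countable dense set.

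### A.1. A general uniform law

**Theorem 2.** *Let $z,z_1,z_2,\dots$ be i.i.d., and let $x\in\mathbb R^p$ be a measurable function of $z$. Let $\phi(z,s)\in[0,1]$ be measurable in $z$ and continuous in $s\in\overline{\mathbb R}$. Then*

$$
\sup_{\beta\in\mathbb R^p}\big|(E_n-E)\,\phi(z,\beta'x)\big|\to0\quad\text{a.s.}
$$

**Proof.** We use induction on $p$. The case $p=0$ is the strong law. Let $p\ge1$, and put $f_\beta=\phi(z,\beta'x)$ and $b(\beta)=\beta/(1+\|\beta\|)$. Fix $\varepsilon>0$ and a point $a$ of the closed unit ball. Let $N=\{a'x=0\}$ if $\|a\|=1$, and $N=\emptyset$ otherwise.

*On $N$.* If $\|a\|=1$, let the columns of $Q$ be an orthonormal basis of $a^\perp$. On $N$ we have $\beta'x=(Q'\beta)'(Q'x)$. The induction hypothesis, applied to $I_N\phi$ and $Q'x\in\mathbb R^{p-1}$, gives

$$
\sup_{\beta\in\mathbb R^p}|(E_n-E)f_\beta I_N|\to0\quad\text{a.s.} \tag{5}
$$

If $\|a\|<1$, then (5) is trivial.

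*Off $N$.* Here $\beta'x=b(\beta)'x/(1-\|b(\beta)\|)$ has a limit in $\overline{\mathbb R}$ as $b(\beta)\to a$, and hence $f_\beta$ has a limit. Put

$$
U_\delta=\{\beta:\|b(\beta)-a\|<\delta\},\qquad 
\ell_\delta=I_{N^c}\inf_{\beta\in U_\delta}f_\beta,\qquad 
u_\delta=I_{N^c}\sup_{\beta\in U_\delta}f_\beta .
$$

Then $u_\delta-\ell_\delta\to0$ pointwise as $\delta\to0$. By dominated convergence we may choose $\delta=\delta(a)$ with $E(u_\delta-\ell_\delta)<\varepsilon$. For every $\beta\in U_\delta$,

$$
E_n\ell_\delta-Eu_\delta\le(E_n-E)f_\beta I_{N^c}\le E_nu_\delta-E\ell_\delta .
$$

The strong law for $\ell_\delta$ and $u_\delta$, together with (5), gives

$$
\limsup_{n\to\infty}\ \sup_{\beta\in U_\delta}|(E_n-E)f_\beta|\le\varepsilon\quad\text{a.s.} \tag{6}
$$

Finitely many of the open balls with center $a$ and radius $\delta(a)$ cover the closed unit ball. The corresponding sets $U_\delta$ cover $\mathbb R^p$, so (6) holds with the supremum over $\mathbb R^p$. Now let $\varepsilon\to0$ along a sequence. □

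### A.2. Proof of the consistency of WMT-estimators

**Lemma 1.** *Under H1–H3, $m$ is continuous.*

**Proof.** Since $m$ is monotone on an open interval, its one-sided limits at $\lambda\in\Lambda$ are finite. Let $u$ be one of them, and let $\lambda_k\to\lambda$ from the corresponding side. By H3, $\rho$ is uniformly continuous, so $D(\lambda_k,m(\lambda_k))-D(\lambda_k,u)\to0$. By H2, $D(\lambda_k,v)\to D(\lambda,v)$ for each fixed $v$. Passing to the limit in $D(\lambda_k,m(\lambda_k))\le D(\lambda_k,m(\lambda))$ gives $D(\lambda,u)\le D(\lambda,m(\lambda))$. Hence $u=m(\lambda)$ by H1. □

Thus $h:\overline{\mathbb R}\to\overline{\mathbb R}$ is continuous and strictly increasing, and $\rho(t(y)-h(s))$ is continuous in $s\in\overline{\mathbb R}$.

**Lemma 2.** *Under (1) and H1–H6, for every $\varepsilon>0$,*

$$
\eta(\varepsilon):=\inf_{\|\beta-\beta_0\|\ge\varepsilon}L(\beta)-L(\beta_0)>0 .
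$$

**Proof.** The point $m(\lambda)$ remains the unique minimizer of $D(\lambda,\cdot)$ on $\overline{\mathbb R}$, because

$$
D(\lambda,\pm\infty)=1\ge D(\lambda,m(\lambda)+1)>D(\lambda,m(\lambda)).
$$

Therefore, for each $x$, the function

$$
\Delta(x,s)=D\big(g(\beta_0'x),h(s)\big)-D\big(g(\beta_0'x),h(\beta_0'x)\big),\qquad s\in\overline{\mathbb R},
$$

is nonnegative and vanishes only at $s=\beta_0'x$. It is continuous in $s$ by dominated convergence. Since $\overline{\mathbb R}$ is compact,

$$
\Delta(x,s_k)\to0\quad\text{implies}\quad s_k\to\beta_0'x. \tag{7}
$$

Conditioning on $x$ gives $L(\beta)-L(\beta_0)=E[w_0(x)\Delta(x,\beta'x)]\ge0$.

Suppose that $\eta(\varepsilon)=0$. Choose $\beta_k$ with $\|\beta_k-\beta_0\|\ge\varepsilon$ and $L(\beta_k)-L(\beta_0)\le2^{-k}$. The nonnegative series $\sum_k w_0(x)\Delta(x,\beta_k'x)$ has finite expectation, so its terms tend to zero a.s. By (7), almost every $x$ with $w_0(x)>0$ belongs to

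$$
V=\{v\in\mathbb R^p:(\beta_k-\beta_0)'v\to0\}.
$$

The set $V$ is a linear subspace, so H6 forces $V=\mathbb R^p$. Taking for $v$ the coordinate vectors gives $\beta_k\to\beta_0$, a contradiction. □

**Proof of Theorem 1.** (i) For every unit vector $a$ and all large $\gamma$ we have $\|\gamma a-\beta_0\|\ge1$. Hence $\tau\ge\eta(1)>0$.

(ii) Put $z=(y,x)$ and $\phi(z,s)=w_0(x)\rho(t(y)-h(s))$. For small $\delta>0$ let

$$
W_\delta(x)=\sup_{\|\theta-\theta_0\|<\delta}|w(x,\theta)-w_0(x)|.
$$

By H5 and dominated convergence, $EW_\delta\to0$ as $\delta\to0$. By H4 and $0\le\rho\le1$, almost surely for all large $n$,

$$
R_n:=\sup_{\beta}|L_n(\beta)-L(\beta)|\le E_nW_\delta+\sup_\beta|(E_n-E)\phi(z,\beta'x)| .
$$

The strong law and Theorem 2 give $\limsup_nR_n\le EW_\delta$ a.s. Letting $\delta\to0$ along a sequence, we obtain $R_n\to0$ a.s.

On the event $\{R_n\to0\}$, Lemma 2 shows that for every $\varepsilon>0$ and all large $n$,

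$$
\inf_{\|\beta-\beta_0\|\ge\varepsilon}L_n(\beta)-L_n(\beta_0)\ge\eta(\varepsilon)-2R_n>\eta(\varepsilon)/2 .
$$

Taking $\varepsilon=1$, the continuous function $L_n$ attains its global minimum in the closed unit ball centered at $\beta_0$. Taking $\varepsilon$ arbitrary, any sequence with $\limsup_n\{L_n(\hat\beta_n)-L_n(\beta_0)\}\le0$ eventually satisfies $\|\hat\beta_n-\beta_0\|<\varepsilon$. This applies in particular to every sequence of minimizers. □
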